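\documentclass[12pt,letterpaper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\nnorm}[1]{\left\vert\!\left\vert\!\left\vert#1\right\vert\!\right\vert\!\right\vert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{center}
{\Large\bf Elementary convergence proofs for MCMC with resampling from the past}\\[12pt]
{\footnotesize (Claude. Autonomous unpublished manuscript)}
\end{center}

\noindent{\bf Abstract}\\
We give short proofs of the two convergence theorems of Atchad\'e (2006) on Markov Chain Monte Carlo with resampling. For importance-resampling from an auxiliary chain, convergence of expectations and the strong law both follow from one explicit formula and two covariance bounds. No martingale, Poisson equation or ergodic theorem is used, and the proof also gives a rate. For a sampler that resamples from its own past, the problem reduces to a recursion on real numbers.

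\medskip
\noindent{\small Key words: Monte Carlo methods, Importance-resampling, Interacting MCMC, Law of large numbers}

\section{Introduction}\label{intro}

A Markov Chain Monte Carlo (MCMC) sampler that jumps back to stored states is no longer a Markov chain, so its convergence needs a separate proof. \citet{atchade06} analyzed two such samplers. One resamples from its own past at prescribed times. The other resamples, with importance weights, from the past of an auxiliary chain; it was proposed independently by \citet{ajdd07}.

Most of the theoretical work in \citet{atchade06} concerns the second sampler. The normalized weights are controlled through a Poisson equation and Burkholder's inequality. The kernels of the algorithm are then shown to have invariant distributions that vary slowly and converge to the target. Finally, two general theorems on adaptive MCMC from \citet{ar05} are applied. Later treatments of interacting samplers also rely on martingale approximation \citep{atchade10,dd10,ajdd11,fmp11}; see \citet{lv24} for a streamlined account of that method when the kernels share one invariant distribution.

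In this paper we prove the theorem directly. Once the auxiliary path is fixed, a resampling step erases the memory of the sampler, and its conditional expectations can be written down exactly. The resulting formula splits the error into two parts. One is an average of importance sampling errors, and the other has geometrically decaying covariances. The Cauchy--Schwarz inequality handles both. A second saving is that we never show that moments stay bounded along the run: a trivial bound that grows linearly in time is enough. The argument uses the fact that resampling ignores the current state, so it does not replace the general theory for algorithms such as the equi-energy sampler.

Several ingredients are borrowed. Conditioning on the auxiliary path is used by \citet{ajdd11}. Our formula (\ref{key}) is the usual decomposition at the last renewal, and \citet{atchade06} has its analogue for a frozen kernel. Our handling of the importance sampling ratio follows familiar arguments \citep{cd02,dl09,apss17}. The passage from a subsequence to the full strong law is the monotonicity argument of \citet{etemadi81}. For the first sampler, we combine the recursion of \citet{atchade06} with the observation, found in \citet{mub19}, that a process with relocations is distributed at each time as the underlying chain at an independent random time.

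Sections \ref{past} and \ref{auxil} describe the two samplers and state the theorems. Section \ref{examples} uses a two-state chain to explain two points where we depart from \citet{atchade06}. The proofs are in Section \ref{proofs}.

\section{Resampling from the past}\label{past}

Let $P$ be a transition kernel on $(\X,\mathcal{B})$ with invariant distribution $\pi$. Fix integers $B\geq 0$ and $0<a_1<a_2<\cdots$, and call $n$ a \textit{resampling time} if $n>B$ and $n$ is one of the $a_k$. The sampler starts at $X_0=x$. At a resampling time, $X_n$ is drawn uniformly from the list $X_B,\ldots,X_{n-1}$. At any other time it is drawn from $P(X_{n-1},\cdot)$. We write $\Law^{(n)}(x,\cdot)$ for the law of $X_n$.

\subsection{Theoretical discussion}

All functions are measurable. Given $V:\X\to[1,\infty)$, the $V$-norms of a function $f$, a signed measure $\mu$ and a signed kernel $K$ are
\[
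\abs{f}_V=\sup_x\frac{\abs{f(x)}}{V(x)},\qquad
\norm{\mu}_V=\abs{\mu}(V),\qquad
\nnorm{K}_V=\sup_x\frac{\norm{K(x,\cdot)}_V}{V(x)}.
\]
The letter $C$ stands for a finite constant that may change from line to line and never depends on a time index.

\medskip
\noindent\textbf{Assumption (A):} \textit{For some $V:\X\to[1,\infty)$ and $\rho\in(0,1)$, we have $\nnorm{P^n-\pi}_V\leq C\rho^n$ for all $n\geq 0$.}
\medskip

Taking $n=0$ shows that $\pi(V)<\infty$. Put
\[
c=\frac{1}{1-\rho},\qquad
\delta_k=-a_1\log\rho+\sum_{j=2}^k\log\frac{a_j}{a_{j-1}+c}.
\]

\begin{theorem}\label{thm1}
Under (A), for all $k\geq1$ and $a_k\leq n<a_{k+1}$,
\[
\nnorm{\Law^{(n)}-\pi}_V\leq C\rho^{n-a_k}e^{-\delta_k}.
\]
Hence the law of $X_n$ converges to $\pi$ whenever $\delta_k\to\infty$.
\end{theorem}

This is Theorem 2.1 of \citet{atchade06}, with the exponent $n-a_k$ that appears at the end of the proof given there. The exponent $n-k$ in the printed statement is a misprint, as Section \ref{examples} confirms. We prove the theorem in Section \ref{proof1}.

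\section{Resampling from an auxiliary process}\label{auxil}

Let $\{Y_n\}$ be a Markov chain with kernel $P^{(0)}$ and invariant distribution $\pi^{(0)}$, and let the weight function $\omega\geq0$ be proportional to the density of $\pi$ with respect to $\pi^{(0)}$. For $n\geq 1$, set
\[
\eta_n=\frac{\sum_{i=0}^{n-1}\omega(Y_i)\delta_{Y_i}}{\sum_{i=0}^{n-1}\omega(Y_i)},
\]
using equal weights if the denominator is zero. The scale of $\omega$ does not affect $\eta_n$, so we take $\pi(dy)=\omega(y)\pi^{(0)}(dy)$.

\begin{algo}[Importance-resampling MCMC]\label{algo}
Fix $\theta\in[0,1]$ and $X_0=x$. At time $n\geq1$, given $(X_i,Y_i)_{i<n}$, make two independent draws:
\begin{description}
\item[(i)] $X_n$ from $\theta P(X_{n-1},\cdot)+(1-\theta)\eta_n$;
\item[(ii)] $Y_n$ from $P^{(0)}(Y_{n-1},\cdot)$.
\end{description}
\end{algo}

\subsection{Theoretical discussion}

\noindent\textbf{Assumption (A0):} \textit{With the function $V$ of (A) and some $\rho_0\in(0,1)$, we have $\nnorm{(P^{(0)})^n-\pi^{(0)}}_V\leq C\rho_0^n$ for all $n\geq0$.}
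\medskip

The auxiliary chain may start at any point, or from any law with $\E V(Y_0)<\infty$. We write $W=V^{1/4}$.

\begin{theorem}\label{thm2}
Suppose that (A) and (A0) hold and that $\abs{\omega}_W<\infty$. Let $\abs{f}_W<\infty$ and $S_n=\sum_{i=0}^{n-1}f(X_i)$. Then, for $n\geq1$,
\begin{equation}\label{rates}
\abs{\E f(X_n)-\pi(f)}\leq Cn^{-1/4},\qquad
\E\abs{\frac{S_n}{n}-\pi(f)}\leq Cn^{-1/4},
\end{equation}
where $C$ may depend on $f$ and on the initial conditions. Moreover, $S_n/n\to\pi(f)$ almost surely.
\end{theorem}

Theorem 3.1 of \citet{atchade06} states that $\E f(X_n)\to\pi(f)$ and that $S_n/n\to\pi(f)$ almost surely when $\abs{\omega}_{V^\alpha}$ and $\abs{f}_{V^\alpha}$ are finite for some $\alpha\in[0,1/4)$. Since $V^\alpha\leq W$, Theorem \ref{thm2} contains that result. It adds the endpoint $\alpha=1/4$ and the rates (\ref{rates}), which we have not tried to optimize. The proof is in Section \ref{proof2}.

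\section{A two-state example}\label{examples}

Nothing in this section is needed for the proofs. Let $\pi$ be uniform on $\{0,1\}$ and let $P(x,\cdot)=\pi$. Then (A) holds with $V=1$ and $\rho=1/2$.

First, run the sampler of Section \ref{past} with $B=0$ and $a_k=k^2$. By induction, $\Pr(X_n=x)\geq1/2$ for all $n$. At time $n=k^2$ the initial state is selected with probability $1/n$, so $\Pr(X_n=x)-1/2\geq 1/(2k^2)$. Here $\delta_k\geq0$, so a bound with exponent $n-k$ would make this difference $O(2^{k-k^2})$. Thus $n-a_k$ cannot be replaced by $n-k$ in Theorem \ref{thm1}.

Second, \citet{atchade06} describes Algorithm \ref{algo} through the averaged kernels $\theta P+(1-\theta)\E\eta_n$. These reproduce the law of each $X_n$, but not the joint law. Indeed, take $\theta=0$, $\omega=1$ and $Y_0,Y_1,\ldots$ independent with law $\pi$. The averaged kernels all equal $\pi$, whereas $\Pr(X_2=X_1)=3/4$. Since the strong law concerns the joint law, we keep $\eta_n$ random.

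\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{proofs}

\subsection{Proof of Theorem \ref{thm1}}\label{proof1}

Define polynomials by $q_0=1$ and
\[
q_n(z)=\frac{1}{n-B}\sum_{j=B}^{n-1}q_j(z)\ \text{ at resampling times},\qquad
q_n(z)=zq_{n-1}(z)\ \text{ otherwise}.
\]
By the definition of the sampler, $\Law^{(n)}=q_n(P)$. The coefficients of $q_n$ are nonnegative and sum to $1$. So, with $t_n=q_n(\rho)$, Assumption (A) gives
\[
\nnorm{\Law^{(n)}-\pi}_V\leq Ct_n=C\rho^{n-a_k}t_{a_k},\qquad a_k\leq n<a_{k+1}.
\]
Let $a_k>B$ and $c_k=\sum_{0\leq i<a_{k+1}-a_k}\rho^i\leq\min(c,a_{k+1}-a_k)$. The $t_j$ with $B\leq j<a_k$ sum to $(a_k-B)t_{a_k}$, and those with $a_k\leq j<a_{k+1}$ sum to $c_kt_{a_k}$. Therefore
\[
\frac{t_{a_{k+1}}}{t_{a_k}}=\frac{a_k+c_k-B}{a_{k+1}-B}
\leq\frac{a_k+c_k}{a_{k+1}}\leq \frac{a_k+c}{a_{k+1}}=e^{\delta_k-\delta_{k+1}},
\]
where the first inequality holds because $a_k+c_k\leq a_{k+1}$. The sequence $t_{a_k}e^{\delta_k}$ is thus eventually nonincreasing, hence bounded. \qed

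\subsection{Proof of Theorem \ref{thm2}}\label{proof2}

The measure $\mu=\abs{P^n(y,\cdot)-\pi}$ has mass at most $2$, so $\mu(V^s)\leq 2^{1-s}\mu(V)^s$ for $0<s\leq1$ by H\"older's inequality. Hence (A) gives
\begin{equation}\label{geom}
P^nV\leq CV,\qquad
\abs{P^ng}_{V^s}\leq C\rho^{sn}\abs{g}_{V^s}\quad\text{if }\pi(g)=0,
\end{equation}
and (A0) gives the same bounds for $P^{(0)},\pi^{(0)},\rho_0$. In particular $\E V(Y_i)\leq C$. Bounding each normalized weight by $1$, we get
\begin{equation}\label{crude}
\E\eta_n(V)\leq\sum_{i=0}^{n-1}\E V(Y_i)\leq Cn.
\end{equation}
Below, $\norm{\cdot}_p$ is the $L^p$ norm of a random variable.

\begin{lemma}\label{lem}
If $\pi(g)=0$, then $\E\abs{\eta_n(g)}\leq C\abs{g}_W\,n^{-1/4}$ for $n\geq1$, with $C$ independent of $g$.
\end{lemma}

\begin{proof}
Assume $\abs{g}\leq W$ and let $\nu_n=\frac1n\sum_{i<n}\delta_{Y_i}$. Since $\eta_n(g)\nu_n(\omega)=\nu_n(\omega g)$,
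\begin{equation}\label{ratio}
\eta_n(g)=\nu_n(\omega g)+\eta_n(g)\,\nu_n(1-\omega).
\end{equation}
Let $u$ be $\omega g$ or $1-\omega$. In both cases $\pi^{(0)}(u)=0$ and $\abs{u}\leq CV^{1/2}$. For $i\leq j$, the Markov property and (\ref{geom}) give
\[
\abs{\E[u(Y_i)u(Y_j)]}\leq C\rho_0^{(j-i)/2}\,\E V(Y_i)\leq C\rho_0^{(j-i)/2}.
\]
Summing over $i$ and $j$ yields $\norm{\nu_n(u)}_2\leq Cn^{-1/2}$. Also $\eta_n(g)^4\leq\eta_n(V)$ by Jensen's inequality, so $\norm{\eta_n(g)}_2\leq\norm{\eta_n(g)}_4\leq Cn^{1/4}$ by (\ref{crude}). The Cauchy--Schwarz inequality in (\ref{ratio}) now gives $\E\abs{\eta_n(g)}\leq Cn^{-1/2}+Cn^{1/4}n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\G_m$ be the $\sigma$-algebra generated by $X_0,\ldots,X_m$ and the whole path $(Y_i)_{i\geq0}$. The auxiliary chain does not use $\{X_n\}$ and can be generated in advance. Hence, for $g\geq0$,
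\[
\E[g(X_n)\mid\G_{n-1}]=\theta Pg(X_{n-1})+(1-\theta)\eta_n(g).
\]
Every $\eta_n$ is $\G_0$-measurable, so iterating gives, for $0\leq m\leq n$ (with $0^0=1$),
\begin{equation}\label{key}
\E[g(X_n)\mid\G_m]=\theta^{n-m}P^{n-m}g(X_m)+(1-\theta)\sum_{j=0}^{n-m-1}\theta^j\eta_{n-j}(P^jg).
\end{equation}
Take $g=V$ and $m=0$. The coefficients in (\ref{key}) sum to $1$, so (\ref{geom}) and (\ref{crude}) give
\begin{equation}\label{crudeX}
\E V(X_n)\leq C(n+1).
\end{equation}
By linearity, (\ref{key}) therefore holds whenever $\abs{g}_V<\infty$. From now on let $g=f-\pi(f)$ and $r=\rho^{1/4}$, so that $\pi(P^jg)=0$ and $\abs{P^jg}\leq Cr^jW$. Write
\[
g(X_n)=b_n+Z_n,\qquad b_n=\E[g(X_n)\mid\G_0].
\]

\textit{The means.} For $n\geq1$, Lemma \ref{lem} and (\ref{key}) with $m=0$ give
\begin{equation}\label{mean}
\E\abs{b_n}\leq Cr^n+C\sum_{j=0}^{n-1}r^j(n-j)^{-1/4}\leq Cn^{-1/4},
\end{equation}
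where we used $n-j\geq n/(j+1)$. As $\E b_n=\E g(X_n)$, this is the first bound in (\ref{rates}).

\textit{The covariances.} By (\ref{crudeX}), $\norm{W(X_m)}_2\leq C(m+1)^{1/4}$. The variable $Z_m$ is orthogonal to $L^2(\G_0)$, and $\norm{Z_m}_2\leq\norm{g(X_m)}_2\leq C(m+1)^{1/4}$. For $m\leq n$, (\ref{key}) shows that the square integrable variables $\E[Z_n\mid\G_m]$ and $\theta^{n-m}P^{n-m}g(X_m)$ differ by a $\G_0$-measurable variable. Hence
\[
\abs{\E[Z_mZ_n]}=\theta^{n-m}\abs{\E[Z_m\,P^{n-m}g(X_m)]}\leq Cr^{n-m}(m+1)^{1/2}.
\]
Summing gives $\norm{\sum_{i<n}Z_i}_2\leq Cn^{3/4}$. By (\ref{mean}), also $\sum_{i<n}\E\abs{b_i}\leq Cn^{3/4}$. Adding these and dividing by $n$ proves the second bound in (\ref{rates}).

\textit{The strong law.} By treating the positive and negative parts separately, we may assume $f\geq0$. Put $n_k=k^8$. By (\ref{rates}), the series $\sum_k\abs{S_{n_k}/n_k-\pi(f)}$ has finite expectation, so $S_{n_k}/n_k\to\pi(f)$ almost surely. For $n_k\leq n\leq n_{k+1}$,
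\[
\frac{S_{n_k}}{n_{k+1}}\leq\frac{S_n}{n}\leq\frac{S_{n_{k+1}}}{n_k},
\]
and $n_{k+1}/n_k\to1$. Thus $S_n/n\to\pi(f)$ almost surely.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agapiou et~al.(2017)]{apss17}
Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A.~M. (2017).
Importance sampling: intrinsic dimension and computational cost.
\textit{Statist. Sci.} \textbf{32} 405--431.

\bibitem[Andrieu et~al.(2007)]{ajdd07}
Andrieu, C., Jasra, A., Doucet, A. and Del Moral, P. (2007).
Non-linear Markov chain Monte Carlo.
\textit{ESAIM Proc.} \textbf{19} 79--84.

\bibitem[Andrieu et~al.(2011)]{ajdd11}
Andrieu, C., Jasra, A., Doucet, A. and Del Moral, P. (2011).
On nonlinear Markov chain Monte Carlo.
\textit{Bernoulli} \textbf{17} 987--1014.

\bibitem[Atchad\'e(2006)]{atchade06}
Atchad\'e, Y.~F. (2006).
Resampling from the past to improve on MCMC algorithms.
arXiv:math/0605452.

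\bibitem[Atchad\'e(2010)]{atchade10}
Atchad\'e, Y.~F. (2010).
A cautionary tale on the efficiency of some adaptive Monte Carlo schemes.
\textit{Ann. Appl. Probab.} \textbf{20} 841--868.

\bibitem[Atchad\'e and Rosenthal(2005)]{ar05}
Atchad\'e, Y.~F. and Rosenthal, J.~S. (2005).
On adaptive Markov chain Monte Carlo algorithms.
\textit{Bernoulli} \textbf{11} 815--828.

\bibitem[Crisan and Doucet(2002)]{cd02}
Crisan, D. and Doucet, A. (2002).
A survey of convergence results on particle filtering methods for practitioners.
\textit{IEEE Trans. Signal Process.} \textbf{50} 736--746.

\bibitem[Del Moral and Doucet(2010)]{dd10}
Del Moral, P. and Doucet, A. (2010).
Interacting Markov chain Monte Carlo methods for solving nonlinear measure-valued equations.
\textit{Ann. Appl. Probab.} \textbf{20} 593--639.

\bibitem[Doukhan and Lang(2009)]{dl09}
Doukhan, P. and Lang, G. (2009).
Evaluation for moments of a ratio with application to regression estimation.
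\textit{Bernoulli} \textbf{15} 1259--1286.

\bibitem[Etemadi(1981)]{etemadi81}
Etemadi, N. (1981).
An elementary proof of the strong law of large numbers.
\textit{Z. Wahrsch. Verw. Gebiete} \textbf{55} 119--122.

\bibitem[Fort et~al.(2011)]{fmp11}
Fort, G., Moulines, E. and Priouret, P. (2011).
Convergence of adaptive and interacting Markov chain Monte Carlo algorithms.
\textit{Ann. Statist.} \textbf{39} 3262--3289.

\bibitem[Laitinen and Vihola(2024)]{lv24}
Laitinen, P. and Vihola, M. (2024).
An invitation to adaptive Markov chain Monte Carlo convergence theory.
arXiv:2408.14903.

\bibitem[Mailler and Uribe Bravo(2018)]{mub19}
Mailler, C. and Uribe Bravo, G. (2018).
Random walks with preferential relocations and fading memory: a study through random recursive trees.
arXiv:1810.02735.

\end{thebibliography}

\end{document}
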